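\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ai}{Ai}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\I}{\mathcal I}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}

\title{Sharp Constants in Tur\'an's Power Sum Problem with a Multiple Root via a Deep-Layer Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tur\'an's power sum problem asks how small the first power sums of $n$ complex numbers can be when one of the numbers equals $1$. If $m$ of them equal $1$, Bir\'o proved in 1994 that one of the first $n-m+1$ power sums exceeds $m/2$ in modulus. In this work, we determine the best possible bound for large $m$. It is asymptotic to $n-\sqrt{n(n-m)}$, uniformly in $n$, so the constant $1/2$ is optimal. When $m=o(n)$, we also find the next term. It equals $\kappa m^{1/3}$ with $\kappa=(\sqrt3-1)|a_1|/4=0.4279\ldots$, where $a_1$ is the first zero of the Airy function. We regard Newton's identities as a network with dense layer connectivity and analyze its optimal control problem through the Volterra equation that arises in the deep-layer limit. The optimal weights concentrate at an explicit kernel for which the characteristic equation has a double root.
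\end{abstract}

\section{Introduction}

Lower bounds for the power sums $S_k=z_1^k+\dots+z_n^k$ are a basic tool in analytic number theory and in the location of roots of polynomials \cite{Turan}. They say that a prescribed term cannot be cancelled by the others over a whole range of exponents. Few of the optimal constants in these bounds are known.

The classical case is $z_1=1$ and $1\le k\le n$. Tur\'an conjectured that $\max_k|S_k|$ is bounded below by a positive absolute constant, and asked for the best one. Atkinson \cite{Atk} proved the conjecture with the constant $1/6$. Later, Bir\'o obtained $1/2$ \cite{B94}, and then an unspecified constant larger than $1/2$ \cite{B00a}. In the other direction, the computations of Cheer and Goldston \cite{CG} suggested a value below $0.7$, and Bir\'o \cite{B00b} proved that the minimum stays away from $1$. For recent progress under the different normalization $|z_j|\ge1$, see \cite{LYZ}.

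A root of multiplicity $m$ should be about $m$ times harder to cancel. For $n\ge m\ge1$, put
\[
R_{n,m}=\min\Big\{\max_{1\le k\le n-m+1}|S_k|\ :\ z_1=\dots=z_m=1,\quad z_{m+1},\dots,z_n\in\mathbb C\Big\}.
\]
This is the shortest initial range of exponents on which the sums cannot all vanish. Bir\'o \cite{B94} proved that
\begin{equation}\label{eq:biro}
R_{n,m}\ge m\Big(\frac12+\frac{m}{8n}+\frac{3m^2}{64n^2}\Big).
\end{equation}
Tur\'an's question now asks for the best constant in \eqref{eq:biro}. In particular, since $1/2$ is not optimal for $m=1$, one may ask whether it can be increased for all $m$ at once. We know of no earlier upper bound matching \eqref{eq:biro}, although we have not been able to consult the note \cite{B01}.

Our approach comes from the theory of deep networks. Huang, Su, Tai and Wu \cite{HSTW} observed that a network in which each layer receives all earlier layers becomes a Volterra-type integral equation at large depth. They studied the optimal weights by extending them to functions and combining compactness, a liminf inequality and a recovery sequence. \emph{Newton's identities are a recursion of this kind, and the power sums are its weights.} The theorem of \cite{HSTW} does not apply, because our weights carry no regularization and the constraint is the exact vanishing of an output. We follow its plan, and obtain compactness from the equality case of a differential inequality. The paper makes two contributions.
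\begin{itemize}
\item[(i)] We find the optimal constant for large multiplicity at every ratio $m/n$. It is $1/(1+\sqrt{1-m/n})$.
\item[(ii)] In the deep regime $m=o(n)$, we find the second term of $R_{n,m}$, with matching upper and lower bounds, and the limiting profile of the extremal power sums.
\end{itemize}
We do not determine the optimal constant for any fixed $m$. In particular, the case $m=1$ is not settled here.

Several ingredients are due to others. The use of Newton's recursion and of the ratio $q_k$ below is Bir\'o's \cite{B94}, and Proposition~\ref{prop:inv} is his argument with an optimized parameter. The same recursion and its integral counterpart govern mean values of multiplicative functions, in work going back to Wirsing \cite{GS,GHS}. The Airy behavior at coalescing saddle points is classical \cite{CFU}. The normal family argument for Theorem~\ref{thm:first} follows the principle of Yang and Lee \cite{YL}.

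Section~\ref{sec:2} writes the problem as a densely connected recursion. Section~\ref{sec:3} describes its deep-layer limit and states the results, which are proved in Section~\ref{sec:4}. Section~\ref{sec:5} compares the constants, and Section~\ref{sec:6} lists what remains open.

\section{A densely connected recursion for power sums}\label{sec:2}

For a bounded complex sequence $s=(s_j)_{j\ge1}$ we write $r=\|s\|_\infty$. Square roots are principal. Given $m$ and $s$, define the states $x_k$ by
\begin{equation}\label{eq:rec}
x_0=1,\qquad x_k=\frac mk\sum_{j=1}^k(1-s_j)\,x_{k-j}\quad(k\ge1).
\end{equation}
Equivalently,
\[
X(z):=\sum_{k\ge0}x_kz^k=\exp\Big(m\sum_{j\ge1}(1-s_j)\frac{z^j}{j}\Big),\qquad |z|<1 .
\]

Let $N=n-m+1$. If $s_j=S_j/m$ for $j\le N$, then $X(z)$ agrees modulo $z^{N+1}$ with $\prod_{l>m}(1-z_lz)$. This polynomial has degree less than $N$, so $x_N=0$. Conversely, if $x_N=0$, then $\sum_{k<N}x_kz^k$ can be factored in this form, and taking logarithms gives $S_j=ms_j$ for $j\le N$. Hence $R_{n,m}$ is the value of an optimal control problem:
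\begin{equation}\label{eq:P}
R_{n,m}=m\cdot\min\{\|s\|_\infty:\ x_N=0\}.
\end{equation}
The minimum exists because $x_N$ is a nonconstant polynomial in $s_1,\dots,s_N$.

For $k\ge1$ we introduce
\[
C_k=\sum_{l<k}x_l,\qquad A_k=\sum_{l<k}|x_l|,\qquad q_k=\frac{|C_k|}{A_k},\qquad P_k=\frac{k\,x_k}{m\,C_k},
\]
where $P_k$ is defined when $C_k\ne0$. Then $q_1=1$, and \eqref{eq:rec} gives
\begin{gather}
C_k(1-P_k)=\sum_{l<k}s_{k-l}x_l,\qquad |P_k-1|\le\frac r{q_k},\label{eq:PQ}\\
\frac{C_{k+1}}{C_k}=1+\frac mkP_k,\qquad \frac{A_{k+1}}{A_k}=1+\frac mk\,q_k|P_k|.\label{eq:step}
\end{gather}
Finally, for $\nu>0$ put
\[
\rho(\nu)=\nu+1-\sqrt{\nu(\nu+1)}=\frac1{1+\sqrt{\nu/(\nu+1)}},\qquad \sigma_\nu(p)=|\nu+p|-\nu .
\]
The function $\rho$ decreases from $1$ to $1/2$, and $m\rho((n-m)/m)=n-\sqrt{n(n-m)}$. The function $\sigma_\nu(p)$ is nonincreasing in $\nu$ and tends to $\Re p$.

\section{Deep-layer limit of the recursion: modeling and main results}\label{sec:3}

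\subsection{The continuous-time model}

The derivation in this subsection is formal. It introduces the limiting objects, and Section~\ref{sec:4} proves every convergence statement that is used.

With $t=k/N$, the recursion \eqref{eq:rec} discretizes the Volterra equation
\[
t\,\bx(t)=m\int_0^t\big(1-\bs(t-t')\big)\bx(t')\,dt'.
\]
For large $m$, layer $k$ depends mainly on the preceding $O(\nu)$ layers, where $\nu=k/m$. We therefore measure depth in units of $\nu$.

\begin{definition}
The piecewise constant extension of $s$ at scale $\nu$ is $(\I_\nu s)(w)=s_{\lceil\nu w\rceil}$ for $w>0$.
\end{definition}

When both $m$ and $\nu$ are large, the equation near layer $k$ becomes
\begin{equation}\label{eq:volt}
\bx(v)=\int_0^\infty\big(1-\bs(w)\big)\bx(v-w)\,dw .
\end{equation}
For $\Re p>0$, the function $e^{pv}$ solves \eqref{eq:volt} exactly when the Laplace transform of $1-\bs$ equals $1$ at $p$. The kernel that matters is
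\[
\bs_*(w)=-\tfrac i2\,e^{iw/2}.
\]
The transform of $1-\bs_*$ is $G_*(p)=\frac1p+\frac{i/2}{p-i/2}$, and
\begin{equation}\label{eq:double}
1-G_*(p)=\frac{(p-p_0)^2}{p\,(p-i/2)},\qquad p_0=\frac{1+i}2 .
\end{equation}
Thus two exponential solutions merge, which allows them to cancel. Near $p_0$ we have $1-G_*(p)\sim\gamma^3(p-p_0)^2$, where
\[
\gamma=\sqrt2\,e^{-i\pi/12},\qquad \gamma^3=2-2i .
\]

\subsection{Main results}

\begin{theorem}[Optimal constant]\label{thm:first}
For all $n\ge m\ge1$,
\[
R_{n,m}\ge n-\sqrt{n(n-m)}=\frac m{1+\sqrt{1-m/n}} .
\]
The ratio of the two sides tends to $1$ as $m\to\infty$, uniformly in $n\ge m$.
\end{theorem}

Let $a_1=-2.33810\ldots$ be the largest zero of $\Ai$, and put
\[
\kappa=\tfrac12\Im(\gamma a_1)=\frac{\sqrt3-1}4\,|a_1|=0.4279\ldots
\]

\begin{theorem}[Second term and convergence of minimizers]\label{thm:second}
Let $m\to\infty$ and $m/n\to0$. Then
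\[
R_{n,m}=n-\sqrt{n(n-m)}+(\kappa+o(1))\,m^{1/3}.
\]
Moreover, for any minimizers $s$ of \eqref{eq:P} there are indices $k\le N$ with $k/m\to\infty$ such that the functions $\I_{k/m}s$ are relatively compact in $L^2_{\rm loc}[0,\infty)$. Each limit point is $\bs_*$ or its complex conjugate.
\end{theorem}

\begin{remark}
No relation between $m$ and $n$ is assumed beyond $m/n\to0$. Hence both $\liminf_nR_{n,m}$ and $\limsup_nR_{n,m}$ equal $m/2+(\kappa+o(1))m^{1/3}$ as $m\to\infty$. In particular, $\inf_{n,m}R_{n,m}/m=1/2$.
\end{remark}

\section{Proof details}\label{sec:4}

We first study the forward recursion, and then prove compactness and the liminf and limsup inequalities. All limits are taken along sequences with $m\to\infty$, whose index is suppressed.

\begin{lemma}\label{lem:disc}
Let $\nu>0$ and $\rho=\rho(\nu)$. If $|p-1|^2\le\rho$, then $\sigma_\nu(p)\ge\sqrt\rho\,|p|$.
\end{lemma}

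\begin{proof}
After squaring $|\nu+p|\ge\nu+\sqrt\rho\,|p|$, the claim becomes $2\Re p+(1-\rho)|p|^2/\nu\ge2\sqrt\rho\,|p|$. The hypothesis gives $2\Re p\ge1-\rho+|p|^2$, and the definition of $\rho$ gives $1+(1-\rho)/\nu=\rho/(1-\rho)$. So the left side is at least
\[
1-\rho+\frac{\rho}{1-\rho}|p|^2\ge2\sqrt\rho\,|p|.\qedhere
\]
\end{proof}

\begin{proposition}[Invariant region]\label{prop:inv}
Let $K\ge1$ and $r\le\rho:=\rho(K/m)$. Then $q_k\ge\sqrt\rho$ and $x_k\ne0$ for $1\le k\le K+1$.
\end{proposition}

\begin{proof}
If $q_k\ge\sqrt\rho$, then $|P_k-1|\le\sqrt\rho<1$ by \eqref{eq:PQ}, so $x_k\neq0$. If also $k\le K$, then \eqref{eq:step} and Lemma~\ref{lem:disc} give
\[
|C_{k+1}|-|C_k|=\frac mk|C_k|\,\sigma_{k/m}(P_k)\ge\frac mk|C_k|\,\sigma_{K/m}(P_k)\ge\sqrt\rho\,|x_k| .
\]
Hence $q_{k+1}\ge\sqrt\rho$, and we conclude by induction from $q_1=1$.
\end{proof}

Next we introduce the discrete counterpart of the Laplace transform. Given $(m,k,s)$, let $\nu=k/m$ and $u=1+p/\nu$. For $|u|>1$ define
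\[
G(p)=\frac1p-\frac1\nu\sum_{j\ge1}s_ju^{-j},\qquad f(p)=\nu\log u+\sum_{j\ge1}(1-s_j)\frac{u^{-j}}j .
\]
The function $e^{mf}=u^kX(1/u)$ is single valued, and
\begin{equation}\label{eq:G}
f'=\frac{1-G}u,\qquad \Big|G(p)-\frac1p\Big|\le\frac r{\sigma_\nu(p)} .
\end{equation}
Cauchy's formula for $X(z)$ and $zX(z)/(1-z)$ yields
\begin{equation}\label{eq:cauchy}
\nu x_k=\frac1{2\pi i}\oint e^{mf}\frac{dp}u,\qquad C_k=\frac1{2\pi i}\oint e^{mf}\frac{dp}{pu},
\end{equation}
where the contour winds once counterclockwise around the disc $|u|\le1$.

\begin{definition}
A sequence of triples $(m,k,s)$ is \emph{resonant} if $m\to\infty$, $\nu=k/m\to\infty$, $r\le3/5$, and $\I_\nu s\to\bs_*$ weakly$^*$ in $L^\infty(0,\infty)$.
\end{definition}

For $\Re p>0$, the kernels $w\mapsto u^{-\lceil\nu w\rceil}$ converge to $e^{-pw}$ in $L^1(0,\infty)$. So along a resonant sequence $G\to G_*$, locally uniformly by \eqref{eq:G}. By \eqref{eq:double} and Hurwitz's theorem, $G'$ has exactly one zero $p_1$ near $p_0$, and $p_1\to p_0$. We put
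\[
\xi=\frac{G(p_1)-1}{\gamma},\qquad\text{so that }\xi\to0 .
\]

\begin{proposition}[Forward asymptotics]\label{prop:airy}
Consider a resonant sequence.
\begin{itemize}
\item[(i)] If $m^{2/3}\xi\to\xi_\infty\in\mathbb C$, then
\[
\gamma m^{1/3}e^{-mf(p_1)}\,\nu x_k\to\Ai(\xi_\infty),\qquad \gamma m^{1/3}e^{-mf(p_1)}\,C_k\to\Ai(\xi_\infty)/p_0 .
\]
\item[(ii)] If $m^{2/3}|\xi|\to\infty$ and $\arg\xi\to\theta\in(-\pi,\pi)$, then eventually $C_k\ne0$, and
\[
P_k=p_1+(1+o(1))\sqrt\xi/\gamma .
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The far part of the contour.} Let $|p|\ge1$ and $\sigma:=\sigma_\nu(p)\in[1/2,2]$, and write $u=|u|e^{i\alpha}$. Since $|u|=1+\sigma/\nu$,
\[
\Re f(p)-\Re f(\sigma)\le-\log\frac{|p|}\sigma+r\sum_{j\ge1}\frac{|u|^{-j}}j\,|1-e^{ij\alpha}| .
\]
We have $|1-e^{ij\alpha}|\le j|u-1|=j|p|/\nu$, so the terms with $j\le\nu/|p|$ sum to at most $1$. For the other terms we use $|1-e^{ij\alpha}|\le(1+(1-\cos j\alpha))/\sqrt2$, together with
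\[
\sum_{j>\nu/|p|}\frac{|u|^{-j}}j\le\log|p|+3,\qquad \sum_{j\ge1}\frac{|u|^{-j}}j(1-\cos j\alpha)=\log\frac{|p|}\sigma .
\]
By \eqref{eq:G}, $f(\sigma)-f(p_0)=O(1)$. Hence $\Re f(p)-\Re f(p_0)\le-(1-\sqrt2\,r)\log|p|+O(1)$. As $1-\sqrt2\,r>0.15$, there is an absolute constant $T\ge1$ such that
\begin{equation}\label{eq:tail}
\Re f(p)-\Re f(p_0)\le-1-\tfrac1{10}\log|p|\qquad\text{if }|p|\ge T,\quad \tfrac12\le\sigma_\nu(p)\le2 .
\end{equation}

We take the polygonal path through $1-iT$, $1$, $p_0$ and $\frac12+iT$, in this order. From its two ends we follow the circles $|u|=\text{const}$ to the negative $u$-axis, where we close the contour by a radial segment. For large $\nu$ this closing part satisfies the conditions in \eqref{eq:tail}, and its length inside $\{|p|\le t\}$ is $O(t)$. The integral of $|e^{mf}|$ over it is therefore $O(e^{-m})|e^{mf(p_0)}|$.

\emph{The polygonal part.} Near the polygon, $f-f(p_0)$ converges uniformly to $f_*-f_*(p_0)$, where $f_*'=1-G_*$ and
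\[
\Re f_*(p)=\Re p-\log|p|+\tfrac12\arg(p-i/2).
\]
From \eqref{eq:double} we compute
\begin{align*}
\frac d{dy}\Re f_*\Big(p_0+\frac{iy}2\Big)&=-\frac{y^2(1+2y)}{2(1+y^2)(2+2y+y^2)}<0&&(y>0),\\
\frac d{dy}\Re f_*\Big(p_0+\frac{(1-i)y}2\Big)&=-\frac{y^2(1+y-y^2)}{(1+y^2)(1+2y+2y^2)}<0&&(0<y\le1).
\end{align*}
Also $\Re f_*(1-iy)$ decreases for $y\ge0$. So on the polygon $\Re f_*$ attains its maximum only at $p_0$.

Fix a small $d>0$. Translate the two segments of length $d$ that meet at $p_0$ by $p_1-p_0$, and reconnect their ends by short segments. We call the translated segments the \emph{arms}. For any uniformly bounded amplitude, the contour outside the arms contributes
\begin{equation}\label{eq:rest}
O(e^{-cm})\,|e^{mf(p_1)}|\qquad\text{for some }c=c(d)>0 .
\end{equation}

\emph{The arms.} Put $\varepsilon=m^{-1/3}$ in case (i) and $\varepsilon=|\xi|^{1/2}$ in case (ii), and substitute $p=p_1+\varepsilon w/\gamma$. Near $p_0$ we have $u=1+o(1)$ and
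\begin{equation}\label{eq:taylor}
1-G(p)=-\gamma\xi+(\gamma^3+o(1))(p-p_1)^2+O(|p-p_1|^3).
\end{equation}
Integrating \eqref{eq:G} gives, uniformly for $|p-p_1|\le d$,
\[
F(w):=\frac{f(p)-f(p_1)}{\varepsilon^3}=\frac{w^3}3\big(1+o(1)+O(\varepsilon|w|)\big)-\frac{\xi}{\varepsilon^2}\,w\,(1+o(1)).
\]
The incoming arm has $\arg w=-\pi/3$, and the outgoing arm has $\arg w=5\pi/12$. On both, $\Re w^3\le-|w|^3/\sqrt2$. So for small $d$ and a large fixed $W$,
\begin{equation}\label{eq:arms}
\Re F(w)\le-|w|^3/5\qquad\text{on the arms, for }|w|\ge W .
\end{equation}
In case (i) we have $m\varepsilon^3=1$. The assertion follows from \eqref{eq:cauchy}, \eqref{eq:rest}, dominated convergence and \eqref{eq:Ai}.

In case (ii), $\Lambda:=m\varepsilon^3\to\infty$ and $\Lambda=o(m)$. Also $F\to F_\infty(w)=w^3/3-e^{i\theta}w$ locally uniformly. Let $w_*=e^{i\theta/2}$, and choose $\beta\in(0,\pi/12)$ with $|\theta|/2+2\beta<\pi/2$. On the two rays $w=w_*+te^{\pm i(\pi/2-\beta)}$, $t\ge0$,
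\[
\Re\big(F_\infty(w)-F_\infty(w_*)\big)=-t^2\cos(\theta/2\mp2\beta)-\tfrac13t^3\sin3\beta .
\]
Inside $|w|\le W$, replace the arms by these rays and by two arcs of $|w|=W$. For large $W$ the arcs lie in fixed closed subsectors of $\pi/6<|\arg w|<\pi/2$, so $\Re F_\infty\le-2$ on them, whereas $|F_\infty(w_*)|=2/3$.

Now translate the rays so that they meet at the critical point $w'\to w_*$ of $F$. On them, $\Re(F(w)-F(w'))\le-c'|w-w'|^2$ with $c'>0$. Rescaling $w-w'$ by $\Lambda^{-1/2}$ and using \eqref{eq:arms} and dominated convergence, we obtain for $l=0,1$
\[
\int\frac{w^l}{pu}\,e^{\Lambda F}\,dw=\Lambda^{-1/2}e^{\Lambda F(w')}\Big(i\sqrt{\pi/w_*}\ \frac{w_*^l}{p_0}+o(1)\Big).
\]
The remainder \eqref{eq:rest} is negligible, because $\Lambda=o(m)$ and $\varepsilon\ge m^{-1/3}$. The case $l=0$ shows that $C_k\ne0$. By \eqref{eq:cauchy}, the quotient of the two cases gives $P_k-p_1=(\varepsilon/\gamma)(w_*+o(1))$.
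\end{proof}

The next lemma bounds $\xi$ in terms of the size of the weights. It needs no rate of convergence of $\I_\nu s$.

\begin{lemma}\label{lem:crit}
Along a resonant sequence, $\ r/\rho(\nu)-1\ge\Im(\gamma\xi)+o(|\xi|)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\nu)$. The horizontal line through $p_0$ crosses the circle $|p-1|^2=1/2$ transversally at $p_0$. So there are real numbers $t\to0$ such that $p=p_1+t$ satisfies $|p-1|^2=\rho$. Put $\mu=p/(p-1)$, so that $\mu\to-i$. By \eqref{eq:G} and Lemma~\ref{lem:disc},
\[
r\ge\sqrt\rho\,|pG(p)-1|=\rho\,\big|1+\mu(G(p)-1)\big| .
\]
By \eqref{eq:taylor}, $G(p)-1=\gamma\xi-(\gamma^3+o(1))t^2$. Since $\Re(i\gamma^3)=2$, taking real parts gives
\[
r/\rho\ge1+\Re(\mu\gamma\xi)+(2+o(1))t^2\ge1+\Im(\gamma\xi)+o(|\xi|).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:nozero}
Let $0<\kappa'<\kappa$. If a resonant sequence satisfies $r\le\rho(\nu)+\kappa'm^{-2/3}$, then eventually $C_k\ne0$, and $P_k\to p_0$.
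\end{corollary}

\begin{proof}
It suffices to treat two kinds of subsequences. Suppose first that $m^{2/3}\xi\to\xi_\infty\in\mathbb C$. Lemma~\ref{lem:crit} gives $\Im(\gamma\xi_\infty)\le2\kappa'$. Every zero $a$ of $\Ai$ is real with $a\le a_1$, so $\Im(\gamma a)\ge2\kappa$. Hence $\Ai(\xi_\infty)\ne0$, and Proposition~\ref{prop:airy}(i) gives the claim.

Suppose next that $m^{2/3}|\xi|\to\infty$ and $\arg\xi\to\theta\in[-\pi,\pi]$. Lemma~\ref{lem:crit} gives $\Im(\gamma e^{i\theta})\le0$. Since $\Im(-\gamma)>0$, we have $\theta\ne\pm\pi$, and Proposition~\ref{prop:airy}(ii) applies.
\end{proof}

We now show that nearly optimal weights must be resonant at some layer. Suppose that $x_N=0$ and $r\le0.54$. By \eqref{eq:rec}, $|C_N|\le rA_N$, so $q_N<3/5$. We may therefore define
\begin{equation}\label{eq:k01}
k_0=\min\{k:\ q_k<3/5\}\le N,\qquad k_1=\max\{k<k_0:\ q_k\ge1/\sqrt2\}.
\end{equation}
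By \eqref{eq:PQ},
\begin{equation}\label{eq:apriori}
|P_k-1|\le0.9\quad\text{and}\quad0.06\le q_k|P_k|\le1.9\qquad(k<k_0).
\end{equation}

\begin{lemma}[Compactness]\label{lem:compact}
Let $m\to\infty$, $x_N=0$ and $\limsup r\le1/2$. Then $r\to1/2$ and $\nu:=k_1/m\to\infty$. Every weak$^*$ limit point of $\I_\nu s$ is $\bs_*$ or its complex conjugate.
\end{lemma}

\begin{proof}
Since $q_{k_1+1}<1/\sqrt2$, Proposition~\ref{prop:inv} forces $r>\rho(\nu)>1/2$. Hence $r\to1/2$ and $\nu\to\infty$.

\emph{Near equality after layer $k_1$.} Put $h_k=m/k$ and $d_k=-\log(\sqrt2\,q_k)$. Then $d_{k_1}\le0$, and $d_k>0$ for $k_1<k\le k_0$. For $k_1\le k<k_0$ we have $h_k\le1/\nu$, and \eqref{eq:step} gives
\[
d_{k+1}-d_k=-h_k\big(\Re P_k-q_k|P_k|\big)+O(h_k^2).
\]
In particular $d_{k_1+1}=O(1/\nu)$. We use the identity
\[
2\big(\Re P_k-q_k|P_k|\big)=D_k-\frac{(q_k^2-\frac12)^2+r^2-\frac14}{q_k^2},
\]
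where
\[
D_k=(|P_k|-q_k)^2+\Big(\frac{r^2}{q_k^2}-|P_k-1|^2\Big).
\]
Both terms of $D_k$ are nonnegative, by \eqref{eq:PQ}. For $k_1<k<k_0$ we have $0<\frac12-q_k^2\le\min(d_k,q_k^2)$. Therefore, uniformly in this range,
\begin{equation}\label{eq:gron}
d_{k+1}\le d_k+\tfrac12h_k\big(d_k+o(1)-D_k\big).
\end{equation}

Fix $V>0$. By the discrete Gronwall inequality, $d_k\to0$ uniformly for $k_1<k\le\min(k_0,k_1+V\nu)$. Since $d_{k_0}>0.1$, we eventually have $k_0>k_1+V\nu$. Call $k_1<k\le k_1+V\nu$ the \emph{window}. There $h_k=(1+o(1))/\nu$, and summing \eqref{eq:gron} shows that the mean of $D_k$ over the window tends to $0$.

Thus, in mean over the window, $|P_k|$ and $|P_k-1|$ tend to $1/\sqrt2$. It follows that, again in mean,
\begin{equation}\label{eq:mean}
P_k-\frac{1+i\chi_k}2\to0,\qquad r-q_k|P_k-1|\to0,
\end{equation}
where $\chi_k=1$ if $\Im P_k\ge0$ and $\chi_k=-1$ otherwise.

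\emph{Alignment of phases.} Let $\vartheta_k$ be the argument of $C_k/C_{k_1}$, chosen so that $\vartheta_{k_1}=0$ and $\vartheta_{k+1}-\vartheta_k=h_k\Im P_k+O(h_k^2)$. Put
\[
\varphi_k=e^{i\vartheta_k}\frac{1+i\chi_k}{\sqrt2},\qquad \psi_k=e^{i\vartheta_k}\frac{1-i\chi_k}{\sqrt2}.
\]
Let $\varphi_k'$ and $\psi_k'$ be unit complex numbers in the directions of $x_k/C_{k_1}$ and $C_k(1-P_k)/C_{k_1}$. By \eqref{eq:mean}, $\varphi_k'-\varphi_k$ and $\psi_k'-\psi_k$ tend to $0$ in mean. By \eqref{eq:PQ},
\[
\sum_{l<k}\frac{|x_l|}{A_k}\Big(r-\Re\big(s_{k-l}\varphi_l'\overline{\psi_k'}\big)\Big)=r-q_k|P_k-1| .
\]
All terms on the left are nonnegative. For $l<k$ in the window, \eqref{eq:step} and \eqref{eq:apriori} give $|x_l|/A_k\ge c_V/\nu$ with $c_V>0$. Also $|z-r|^2\le2r(r-\Re z)$ whenever $|z|\le r$. Averaging over $k$ and using \eqref{eq:mean}, we get
\begin{equation}\label{eq:align}
\frac1{\nu^2}\sum_{k_1<l<k\le k_1+V\nu}|2s_{k-l}\varphi_l-\psi_k|\to0\qquad\text{for every }V .
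\end{equation}

\emph{Passage to the limit.} Let $\I_\nu s\to\bs$ weakly$^*$ along a subsequence. Regard $\chi_k$ and $\vartheta_k$ as step functions of $v=(k-k_1)/\nu$. Along a further subsequence, $\chi_k$ converges weakly$^*$ on bounded intervals to a real function $\chi$. Then $\vartheta_k$ converges locally uniformly to $\vartheta(v)=\frac12\int_0^v\chi$, and $\varphi_k$ and $\psi_k$ converge weakly$^*$ to
\[
\varphi=e^{i\vartheta}(1+i\chi)/\sqrt2,\qquad\psi=e^{i\vartheta}(1-i\chi)/\sqrt2 .
\]

A product of two bounded weakly$^*$ convergent sequences in \emph{independent} variables converges weakly$^*$ to the product of the limits. We test \eqref{eq:align} against continuous functions of compact support in two ways. First we use the independent variables $k-l$ and $l$. Then we multiply by $\overline{\varphi_l}$, which has modulus one, and use the independent variables $k$ and $l$. For almost all $v,w>0$ this gives
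\begin{equation}\label{eq:two}
2\bs(w)\varphi(v)=\psi(v+w),\qquad 2\bs(w)=\psi(v+w)\overline{\varphi(v)} .
\end{equation}
Since $\psi$ never vanishes, \eqref{eq:two} implies $|\varphi|=1$, that is, $\chi=\pm1$ almost everywhere.

Let $w\to0$ through values for which the second identity holds for almost all $v$. Its right side tends to $\psi\overline\varphi=-i\chi$ in $L^1_{\rm loc}$, while its left side does not depend on $v$. So $\chi$ is constant. Then \eqref{eq:two} reads $2\bs(w)=-i\chi e^{i\chi w/2}$ with $\chi=\pm1$, as claimed.
\end{proof}

The layer $k_1$ may lie far below $N$. We deal with this by showing that, below the threshold $\kappa$, the ratio $q_k$ recovers after the resonance.

\begin{lemma}[Liminf inequality]\label{lem:liminf}
If $m\to\infty$ and $N/m\to\infty$, then
\[
\liminf\ m^{-1/3}\big(R_{n,m}-m\rho(N/m)\big)\ge\kappa .
\]
\end{lemma}

\begin{proof}
Otherwise there are $\kappa'\in(0,\kappa)$, a subsequence, and weights with $x_N=0$ and $r\le\rho(N/m)+\kappa'm^{-2/3}$. Since $\rho$ decreases,
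\begin{equation}\label{eq:hyp}
r\le\rho(k/m)+\kappa'm^{-2/3}\qquad\text{for all }k\le N .
\end{equation}
Define $k_0$ and $k_1$ by \eqref{eq:k01}. Conjugating $s$ conjugates all states and leaves $q_k$ unchanged. By Lemma~\ref{lem:compact}, we may therefore assume that $(m,k_1,s)$ is resonant.

If $t=k/k_1\to1$, then $(m,k,s)$ is resonant as well. Displaying the dependence on $k$, we have $G_k(p)=t^{-1}G_{k_1}(p/t)$, and so
\begin{equation}\label{eq:scale}
p_1(k)=t\,p_1(k_1),\qquad1+\gamma\xi(k)=t^{-1}\big(1+\gamma\xi(k_1)\big).
\end{equation}
Put
\[
\delta=\big(|\xi(k_1)|+|p_1(k_1)-p_0|+m^{-1}\big)^{1/2},\qquad K'=\lceil(1+\delta)k_1\rceil,\qquad K=\lfloor(1+2\delta)k_1\rfloor ,
\]
so that $\delta\to0$. The asymptotic statements below are uniform in $k$, because they hold along every choice of $k$ in the stated range.

By \eqref{eq:hyp} and Corollary~\ref{cor:nozero}, $P_k\to p_0$ for $k_1\le k\le\min(K,N)$. Projecting $x_k$ on the direction of $C_k$ gives
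\begin{equation}\label{eq:proj}
|C_{k+1}|-|C_k|\ge\cos(\arg P_k)\,|x_k| .
\end{equation}
Since $q_{k_1}\ge1/\sqrt2$ and $\cos(\arg P_k)\to1/\sqrt2$, induction gives $q_k\ge0.65$ for $k_1\le k\le\min(K,N)+1$. As $k_1<k_0\le N$, this implies $K+1<k_0$.

Now let $K'\le k\le K$, so that $\delta\le t-1\le2\delta$. By \eqref{eq:scale}, $p_1(k)=p_0+O(\delta)$ and $\gamma\xi(k)=-(t-1)(1+o(1))$. Thus $\arg\xi(k)\to-11\pi/12$. Also $m^{2/3}|\xi(k)|\to\infty$, because $\delta\ge m^{-1/2}$. Proposition~\ref{prop:airy}(ii) gives
\[
P_k=p_0+2^{-3/4}\sqrt{t-1}\,\big(e^{-3\pi i/8}+o(1)\big).
\]
Since $\Im(e^{-3\pi i/8}/p_0)<0$, we get $\cos(\arg P_k)\ge1/\sqrt2+c\sqrt\delta$ for a constant $c>0$. Summing \eqref{eq:proj} over this range yields
\[
q_{K+1}\ge\Big(\frac1{\sqrt2}+c\sqrt\delta\Big)\Big(1-\frac{A_{K'}}{A_{K+1}}\Big).
\]
By \eqref{eq:step} and \eqref{eq:apriori}, $A_{K'}/A_{K+1}\le e^{-c'\delta m}=o(\sqrt\delta)$ for a constant $c'>0$. Hence $q_{K+1}>1/\sqrt2$ eventually. Since $k_1<K+1<k_0$, this contradicts the definition of $k_1$.
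\end{proof}

The recovery sequence is a geometric progression. We first find one with an exact double root for each finite $\nu$.

\begin{lemma}\label{lem:model}
Let $\nu>0$ and $b=\sqrt{\nu/(\nu+1)}$. Let $\zeta$ be the point with $\Im\zeta>0$, $|\zeta|=\nu(1-b)$ and $|\nu+\zeta|=\nu$. Put $\omega=1+\zeta/\nu$ and $c_\nu=(1-\sqrt\zeta)^2$. Then $|\omega|=1$ and $|c_\nu|=\rho(\nu)$. For $c\in\mathbb C$ and $s_j=c\,\omega^{j-1}$,
\begin{equation}\label{eq:model}
G(p)=\frac1p-\frac c{p-\zeta},\qquad1-G(p)=\frac{p^2-(\zeta+1-c)p+\zeta}{p\,(p-\zeta)} .
\end{equation}
For $c=c_\nu$ the last numerator is $(p-\sqrt\zeta)^2$. As $\nu\to\infty$, we have $\zeta\to i/2$ and $c_\nu\to-i/2$.
\end{lemma}

\begin{proof}
The point $\zeta$ exists since $0<|\zeta|<2\nu$, and $\Re\zeta=-|\zeta|^2/(2\nu)$. Therefore
\[
(2\Re\sqrt\zeta)^2=2|\zeta|+2\Re\zeta=\nu(1-b^2)=b^2,
\]
and $|c_\nu|=1+|\zeta|-b=(\nu+1)(1-b)=\rho(\nu)$. Summing a geometric series gives \eqref{eq:model}, and $\zeta+1-c_\nu=2\sqrt\zeta$. Finally, $|\zeta|\to1/2$ and $\Re\zeta\to0$ as $\nu\to\infty$.
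\end{proof}

\begin{lemma}[Limsup inequality]\label{lem:limsup}
If $m\to\infty$ and $N/m\to\infty$, then
\[
\limsup\ m^{-1/3}\big(R_{n,m}-m\rho(N/m)\big)\le\kappa .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:model} with $\nu=N/m$ and $c=c_\nu(1+\eta m^{-2/3})$, where $\eta$ ranges over a compact subset of $\mathbb C$. For any choice of such $\eta$, the sequence $(m,N,s)$ is eventually resonant. The critical point $p_1=\sqrt\zeta+O(m^{-2/3})$ depends holomorphically on $\eta$, and \eqref{eq:model} gives
\[
G(p_1)-1=-\frac{c_\nu\,\eta\,m^{-2/3}}{\sqrt\zeta-\zeta}+O(m^{-4/3})=(i\eta+o(1))\,m^{-2/3}.
\]
By Proposition~\ref{prop:airy}(i), the holomorphic functions $\eta\mapsto\gamma m^{1/3}e^{-mf(p_1)}\nu x_N$ converge locally uniformly to $\Ai(i\eta/\gamma)$. By Hurwitz's theorem, $x_N=0$ for some $\eta=-i\gamma a_1+o(1)$. For this value $\Re\eta=2\kappa+o(1)$, and so
\[
\|s\|_\infty=\rho(\nu)\,|1+\eta m^{-2/3}|=\rho(\nu)+(\kappa+o(1))\,m^{-2/3}.
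\]
The claim follows from \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Since $\rho'(\nu)=O(\nu^{-2})$, we have $m\rho(N/m)=n-\sqrt{n(n-m)}+o(1)$. The asymptotic formula follows from Lemmas~\ref{lem:liminf} and~\ref{lem:limsup}.

Minimizers have $r\to1/2$, so Lemma~\ref{lem:compact} applies, and we take $k=k_1$. Each weak$^*$ limit point of $\I_{k/m}s$ has constant modulus $1/2=\lim r$. The corresponding subsequence therefore converges in $L^2$ on every bounded interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
For $n=m$ the inequality is an equality. For $n>m$ it follows from \eqref{eq:P} and Proposition~\ref{prop:inv} with $K=n-m$.

For the asymptotic statement, it suffices to consider sequences with $m\to\infty$ and $N/m\to\nu\in[0,\infty]$. The case $\nu=\infty$ is covered by Theorem~\ref{thm:second}. If $\nu=0$, the lower bound is $(1-o(1))m$, while taking $z_{m+1}=\dots=z_n=0$ shows that $R_{n,m}\le m$.

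Let $0<\nu<\infty$. Take $\zeta$, $\omega$ and $c_\nu$ from Lemma~\ref{lem:model}, and let $x_N(c)$ be the output for $s_j=c\,\omega^{j-1}$. Suppose that, for some $r_1>\rho(\nu)$ and along a subsequence, $x_N(c)$ has no zero in the disc $|c|<r_1$. By \eqref{eq:P}, it is enough to derive a contradiction.

Cauchy's estimate on $|z|=1/2$ gives $|x_N(c)|\le2^{N+m(1+r_1)}$ in this disc, and $x_N(0)\ge1$. So the holomorphic functions $m^{-1}\log x_N(c)$, taken real at $0$, have real parts bounded above and are bounded at $0$. A subsequence converges to a holomorphic function $H$ on $|c|<r_1$.

We identify $H$ near $0$ from the formula
\[
x_N(c)=\frac1{2\pi i}\oint(1-z)^{-m}(1-\omega z)^{mc/\omega}z^{-N}\,\frac{dz}z .
\]
Its limiting phase is $\Phi_c(z)=-\log(1-z)+(c/\omega)\log(1-\omega z)-\nu\log z$. The function $\Phi_0$ has a simple saddle at $z=\nu/(1+\nu)$. On the circle centered at $0$ through this point, $\Re\Phi_0$ has a unique and nondegenerate maximum there. These properties persist for small $c$, and when $\nu$ is replaced by $N/m$. Laplace's method therefore gives $\Re H(c)=\Re\Phi_c(z(c))$ for small $c$, where $z(c)$ is the continued saddle of $\Phi_c$. Differentiating, we find $H'(c)=\omega^{-1}\log(1-\omega z(c))$.

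Hence $z(c)=(1-e^{\omega H'(c)})/\omega$ extends holomorphically to $|c|<r_1$, and $p(c)=\nu(1/z(c)-1)$ extends meromorphically. The saddle equation is $G(p(c))=1$, so by \eqref{eq:model}
\[
\big(2p(c)-\zeta-1+c\big)^2=(\zeta+1-c)^2-4\zeta\qquad(|c|<r_1).
\]
The right side has a simple zero at $c_\nu$, and $|c_\nu|=\rho(\nu)<r_1$. It cannot be the square of a meromorphic function, which is the required contradiction.
\end{proof}

\section{Comparison of the constants}\label{sec:5}

With $\lambda=m/n$, the optimal constant is
\[
\frac1{1+\sqrt{1-\lambda}}=\frac12+\frac\lambda8+\frac{\lambda^2}{16}+O(\lambda^3).
\]
So the first two coefficients in \eqref{eq:biro} are best possible, and the best third coefficient is $1/16$ in place of $3/64$. The table evaluates the two closed formulas.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\lambda$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.96$ & $1$\\
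\midrule
Constant in \eqref{eq:biro} & 0.5000 & 0.5342 & 0.5742 & 0.6201 & 0.6632 & 0.6719\\
Optimal constant & 0.5000 & 0.5359 & 0.5858 & 0.6667 & 0.8333 & 1.0000\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:6}

We treated Newton's identities as a densely connected network and studied its optimal weights at large depth. This gave the optimal constant in Tur\'an's problem for a root of large multiplicity and, when $m=o(n)$, the exact second term. Both come from a double root of the characteristic equation. Two questions are left open: the second term when $m/n$ tends to a positive limit, and the optimal constant for fixed $m$.

\appendix
\section{The Airy function}

We use the following facts \cite{Olver}. For every $\xi\in\mathbb C$,
\begin{equation}\label{eq:Ai}
\Ai(\xi)=\frac1{2\pi i}\int e^{w^3/3-\xi w}\,dw ,
\end{equation}
where the path comes from infinity along a ray with $-\pi/2<\arg w<-\pi/6$ and goes to infinity along a ray with $\pi/6<\arg w<\pi/2$. All zeros of $\Ai$ are real and negative, and the largest is $a_1=-2.33810\ldots$

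\end{document}
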